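# Splitting of Toland's critical points under monotone approximation of semilinear elliptic problems: a rank three criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $u$ be a nondegenerate solution of $-\Delta u=j'(u)+k$ vanishing on the boundary of a smooth bounded domain of $\mathbf R^N$, $N\ge2$. We assume that $j$ is convex and $C^2$, that $k$ is Hölder continuous and that $\nabla u\ne0$ on the boundary. We replace $j$ by arbitrary convex functions $j_n:\mathbf R\to\mathbf R$ converging pointwise to $j$ under a common quadratic bound, and $k$ by loads converging in the Dini norm. We prove that every such approximation eventually has exactly one Toland critical point near $u$ if and only if the Hessian of $u$ has rank at least three wherever $\nabla u=0$. This never happens in the plane, and it holds for all Morse functions $u$ when $N\ge3$. We also show that the Dirichlet problem for $-\Delta u\in\beta(u)$ in the unit ball has a unique solution for all maximal monotone graphs $\beta$ with values in $[1,\Lambda]$ if and only if $\Lambda\le N/2$.

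**Keywords:** D.C. functions, Toland's critical point, Mosco convergence, discontinuous nonlinearity, exact multiplicity, Hardy inequality.

## 1. Introduction

This paper concerns the number of Toland critical points that can converge to a given one when a D.C. function (a difference of two convex functions) is approximated. Yassine, Alaa and Elhilali Alaoui (2001) showed that, under Mosco convergence of both convex parts and a coercivity condition, limits of critical points are critical. They applied this to problems such as
$$-\Delta u\in\partial j(u)+k\ \text{ in }\Omega\subset\mathbf R^N,\qquad u=0\ \text{ on }\partial\Omega,\tag{P}$$
replacing the convex function $j$ by a sequence $j_n$. We ask whether a nondegenerate solution of (P) can split into several solutions of the approximate problems.

One expects that it always can, because $j_n''$ may be unbounded and may contain Dirac masses. On the real line, the three critical points of $x^2-|x|/n$ all tend to the nondegenerate minimum of $x^2$. For (P), with $j_n$ independent of $x$, the answer depends instead on the shape of the solution. Let $N\ge2$, $j\in C^2$ and $k$ Hölder continuous, and let $u$ be a nondegenerate solution with $\nabla u\neq0$ on $\partial\Omega$. For the approximations of Definition 2.1, we prove that splitting is impossible exactly when
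$$\operatorname{rank}D^2u(x)\ge3\quad\text{at every }x\in\Omega\text{ such that }\nabla u(x)=0.\tag{R}$$

Section 2 fixes the setting. Section 3 contains the main estimate, a Hardy inequality on the level sets of the approximate solutions, uniform in $n$. We show in Section 4 that (R) is sufficient and in Section 5 that it is necessary. In Section 6, we deduce results on the number of solutions and find the best constant for the ball. Related work is discussed where it is needed.

## 2. Preliminary results

Throughout, $\Omega$ is a smooth bounded domain of $\mathbf R^N$, $N\ge2$, and $\|\cdot\|$ is the $L^2$ norm. We write $(\psi)_B$ for the mean of $\psi$ over $B$. We fix $k\in C^{0,\alpha}(\overline\Omega)$, $0<\alpha<1$, and a convex $j\in C^2(\mathbf R)$ with $|j(r)|\le c(1+r^2)$, and we put $\beta=j'$. On $L^2(\Omega)$, let $f=g-h$, where
$$g(v)=\int_\Omega\Big(\frac12|\nabla v|^2-kv\Big)\ \text{ if }v\in H^1_0(\Omega),\quad g(v)=+\infty\ \text{ otherwise},\qquad h(v)=\int_\Omega j(v).$$
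A point $u$ is critical in the sense of Toland (1978) if $\partial g(u)\cap\partial h(u)\ne\emptyset$. This means that $u\in H^2\cap H_0^1$ solves (P), and then $u\in C^{2,\alpha}(\overline\Omega)$. We call $u$ *nondegenerate* if $L=-\Delta-\beta'(u)$ is injective on $H^1_0(\Omega)$.

If $\omega_q$ is the modulus of continuity of $q\in C(\overline\Omega)$, the Dini norm of $q$ is
$$\|q\|_D=\|q\|_\infty+\int_0^1\omega_q(s)\,\frac{ds}s .$$
It is weaker than every Hölder norm.

**DEFINITION 2.1** *An admissible approximation is a sequence $(j_n,k_n)$ such that:*

1. *The functions $j_n:\mathbf R\to\mathbf R$ are convex and converge pointwise to $j$.*
2. *$|j_n(r)|\le c'(1+r^2)$, with $c'$ independent of $n$.*
3. *$\|k_n-k\|_D\to0$.*

We write $\beta_n=\partial j_n$, and $f_n=g_n-h_n$ for the corresponding D.C. function. The sequences $g_n$ and $h_n$ Mosco-converge to $g$ and $h$. The critical points of $f_n$ are the functions $v\in H^2\cap H^1_0$ such that $-\Delta v=p+k_n$ with $p\in\beta_n(v)$ almost everywhere.

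**DEFINITION 2.2** *A critical point $u$ of $f$ is rigid if it has a neighbourhood $U$ in $L^2(\Omega)$ such that, for every admissible approximation, $f_n$ has exactly one critical point in $U$ for all large $n$.*

**LEMMA 2.3** *Let $v_n$ be critical for $f_n$ and bounded in $L^2(\Omega)$. Then a subsequence converges to a critical point $v$ of $f$ in $W^{2,q}(\Omega)$ for all $q<\infty$, and $\|\Delta v_n-\Delta v\|_\infty\to0$ along it.*

**Proof.** Convexity and the quadratic bound give $|p|\le C(1+|r|)$ for $p\in\beta_n(r)$. By the usual bootstrap, $(v_n)$ is bounded in each $W^{2,q}$, so a subsequence converges in $C^1(\overline\Omega)$ to some $v$. Since $\beta$ is continuous, $\beta_n\to\beta$ uniformly on bounded sets (Rockafellar, 1970, Theorem 24.5). Hence $-\Delta v_n\to\beta(v)+k$ in $L^\infty$. ■

**PROPOSITION 2.4** *Let $u$ be nondegenerate and let $U$ be a sufficiently small closed ball of $L^2(\Omega)$ centred at $u$. For every admissible approximation, $f_n$ has critical points in $U$ for large $n$, and they all converge to $u$.*

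**Proof.** The operator $L^{-1}:L^\infty\to C(\overline\Omega)$ is compact, and
$$\|\beta(u+w)-\beta(u)-\beta'(u)w\|_\infty=o(\|w\|_\infty).$$
Thus $u$ is an isolated critical point in $L^\infty$, and also in $L^2$ by Lemma 2.3. The same lemma then gives the convergence statement.

For small $\delta$ and large $n$, the map
$$w\mapsto L^{-1}\big[\beta_n(u+w)-\beta(u)-\beta'(u)w+k_n-k\big]$$
sends the ball $\|w\|_\infty\le\delta$ into itself. If $\beta_n$ is continuous, Schauder's theorem gives a fixed point. Otherwise we mollify $\beta_n$ and pass to the limit. ■

We shall use two known estimates. The first is a case of the Fefferman–Phong inequality.

**THEOREM 2.5** (Fefferman, 1983; Chiarenza and Frasca, 1990) *Let $N\ge3$ and $W\ge0$. If $\int_BW^{9/8}\le M\rho^{N-9/4}$ for every $\rho>0$ and every ball $B$ of radius $\rho$, then $\int W\phi^2\le C(N,M)\|\nabla\phi\|^2$ for all $\phi\in H^1(\mathbf R^N)$.*

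The second combines the interior BMO estimate for the Laplacian with the John–Nirenberg and Morrey inequalities; see Giaquinta and Martinazzi (2012).

**THEOREM 2.6** *Let $Q$ be a quadratic polynomial, and suppose that $|v-Q|\le\varepsilon R^2$ and $|\Delta(v-Q)|\le\varepsilon$ in $B(y,4R)$. For $B=B(x,r)\subset B(y,2R)$, put $A(x,r)=(D^2v)_B$. Then, with $C=C(N)$,*
$$\big(|D^2v-A(x,r)|^2\big)_B\le C\varepsilon^2,\qquad|\nabla v(z)-\nabla v(z')-A(x,r)(z-z')|\le C\varepsilon r\quad(z,z'\in B).\tag1$$
*If $r\ge R/16$, then also $|A(x,r)-D^2Q|\le C\varepsilon$.*

## 3. A Hardy inequality on level sets

Lemma 2.3 does not give convergence in $C^2$, so (R) is not obviously inherited by the approximate solutions. Indeed, solutions of $-\Delta v=\mathbf 1_{\{v>0\}}$ may have unbounded second derivatives, Andersson and Weiss (2006). For that equation, Monneau and Weiss (2007) showed that planar singularities are unstable. Andersson, Shahgholian and Weiss (2012) found stable ones in $\mathbf R^3$. They followed the quadratic part of $v$ through dyadic scales and proved, by computing Fourier coefficients, that it grows at singular points.

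We borrow their dyadic point of view. However, we need a lower bound in three separate directions, valid for every monotone graph and in every dimension $N\ge3$. The next lemma provides it. It says that a small nonnegative potential cannot flatten a solution, however many scales it acts on.

**LEMMA 3.1** *There is $\delta=\delta(N)>0$ with the following property. For $0\le i\le I$, let $r_i=2^{-i}r_0$ and $B_i=B(0,r_i)$. Let $\psi\in H^1(B_0)$ satisfy $-\Delta\psi=V\psi+F$, with $0\le V\in L^\infty$. Put*
$$b_i=(\nabla\psi)_{B_i},\qquad E_i=\big(|\nabla\psi-b_i|^2\big)_{B_i}^{1/2},\qquad F_i=r_i^{-N/2}\sup_{0\neq\phi\in H^1_0(B_i)}\frac{\langle F,\phi\rangle}{\|\nabla\phi\|}.$$
*Assume that:*

1. *$\int_{B_i}V\phi^2\le\delta\int_{B_i}(|\nabla\phi|^2+r_i^{-2}\phi^2)$ for all $i$ and all $\phi\in H^1(B_i)$.*
2. *$E_i\le\delta$ for all $i$, and $\sum_iF_i\le\delta$.*
3. *$|b_0|\ge2$ and $|(\psi)_{B_I}|\le2r_I$.*

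*Then $|b_I|\ge1$.*

**Proof.** All constants depend on $N$ only. We have $|b_{i+1}-b_i|\le C\delta$. Starting from the last index at which $|b_i|\ge2$, we may therefore suppose that $I\ge1$ and $|b_i|\le3$ for all $i$. Put
$$G_i=r_i^{-N}\int_{B_i}V\psi^2,\qquad G=\sum_{i=1}^IG_i,\qquad\mu_i=r_i^{-1}|(\psi)_{B_i}|,\qquad\ell_i(x)=b_i\cdot x.$$
On $B_i$, consider the nonnegative weight
$$\pi_i(x)=\frac{\max(|x|,r_{i+1})^{-N}-r_i^{-N}}{N|B(0,1)|}.$$
The field $\pi_i(x)x$ is a Lipschitz gradient field vanishing on $\partial B_i$. Its divergence is $\mathbf 1_{B_{i+1}}/|B_{i+1}|-1/|B_i|$. Two integrations by parts give
$$b_i\cdot(b_{i+1}-b_i)=\int_{B_i}\nabla\psi\cdot\nabla(\pi_i\ell_i)=\int_{B_i}V\psi\ell_i\pi_i+\langle F,\pi_i\ell_i\rangle.$$
We use $2\psi\ell_i\ge\psi^2-(\psi-\ell_i)^2$, then assumption 1 for $\psi-\ell_i$ and Poincaré's inequality. Since $V\ge0$, we obtain
$$|b_{i+1}|^2-|b_i|^2\ge2b_i\cdot(b_{i+1}-b_i)\ge cG_{i+1}-C\delta(E_i^2+\mu_i^2)-CF_i.\tag2$$

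It remains to compare the losses in (2) with the gains. Write $\psi=H+z$ in $B_i$, with $H$ harmonic and $z\in H^1_0(B_i)$. Testing the equation with $z$ and using assumption 1, we get
$$\|\nabla z\|\le Cr_i^{N/2}\big(\sqrt{\delta G_i}+F_i\big).$$
By expansion in homogeneous harmonic polynomials, the root mean square oscillation of $\nabla H$ on $B_{i+1}$ is at most half of that on $B_i$. Hence
$$E_{i+1}\le\tfrac12E_i+C\big(\sqrt{\delta G_i}+F_i\big).$$
Using this for $i\ge1$, together with $E_0,E_1\le\delta$, we find $\sum E_i^2\le C\delta^2+C\delta G$.

The function $\ell_i$ has mean zero on $B_i$ and on $B_{i+1}$. Poincaré's inequality thus gives $\mu_i\le\frac12\mu_{i+1}+CE_i$. As $\mu_I\le2$, it follows that $\sum\mu_i^2\le C+C\sum E_i^2$. Summing (2), we conclude that
$$|b_I|^2\ge4+(c-C\delta^2)G-C\delta,$$
which is at least $1$ if $\delta$ is small. ■

**PROPOSITION 3.2** *Let $u$ be a critical point of $f$ satisfying (R), with $\nabla u\ne0$ on $\partial\Omega$. Let $v_n$ be critical for $f_n$, with $v_n\to u$ in $L^2(\Omega)$. There is a constant $K$ such that, for all large $n$,*
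$$\int_\Omega\Theta'(v_n)\phi^2\le K\,(\operatorname{osc}\Theta)\,\|\nabla\phi\|^2\tag3$$
*for every $\phi\in H^1_0(\Omega)$ and every bounded nondecreasing $\Theta\in C^1(\mathbf R)$.*

**Proof.** The set $Z=\{\nabla u=0\}$ is a nonempty compact subset of $\Omega$, so $N\ge3$. Let $\sigma_3$ denote the third largest singular value of a matrix. After multiplying the equations by a constant, we may suppose that $\sigma_3(D^2u)>3$ on $Z$.

Write $v=v_n$, $-\Delta v=p+k_n$ and $Z_r=\{y\in\overline\Omega:|\nabla v(y)|\le r\}$. Let $\varepsilon>0$ be a small number, which will depend only on $N$. By Lemma 2.3, we can fix $R>0$ so that the following hold for all large $n$ and all $y\in Z_R$:

- $\overline B(y,4R)\subset\Omega$ and $\sigma_3(D^2u(y))\ge3$.
- Theorem 2.6 applies, with $Q$ the second order Taylor polynomial of $u$ at $y$.
- The oscillation of $\beta_n$ on $v(\overline B(y,4R))$ is at most $\varepsilon$.
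- $\int_0^R\omega_{k_n}(s)\,ds/s\le\varepsilon$.

Define on $\mathbf R^N$ the $1$-Lipschitz function
$$d(x)=\min_{y\in\overline\Omega}\big(|x-y|+|\nabla v(y)|\big),$$
and note that $d\le|\nabla v|$ in $\Omega$. We prove by induction that the following property holds for every $s\in(0,R/8]$:
$$\sigma_3(A(y,r))\ge1\quad\text{whenever }s\le r\le R\text{ and }y\in Z_r.\tag{$H_s$}$$
Theorem 2.6 gives $(H_{R/8})$. In Steps 1–4 we assume $(H_s)$ and deduce $(H_{s/2})$. All constants in these steps depend only on $N$.

*Step 1. For every ball $B$ of radius $\rho\le R$ and every $r\ge s$,*
$$|B\cap\{d\le r\}|\le C(r/\rho)^{5/2}\rho^N.\tag4$$

Let $s\le\tau\le R$, $y\in Z_\tau$ and $0<\theta<1$. By (1), any two points $z,z'$ of $Z_{\theta\tau}\cap B(y,\tau)$ satisfy
$$|A(y,\tau)(z-z')|\le2\theta\tau+C\varepsilon\tau\le3\theta\tau,$$
provided that $C\varepsilon\le\theta$. By $(H_s)$, this set has width at most $3\theta\tau$ in three orthogonal directions. It is therefore covered by $C_0\theta^{3-N}$ balls of radius $\theta\tau$ centred in $Z_{\theta\tau}$. We fix $\theta$ so that $C_0\theta^{1/2}\le1$.

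We may suppose $r\le\rho$, and we choose $m$ with $\theta^{m+1}\rho<r\le\theta^m\rho$. Cover $Z_\rho\cap2B$ by $C$ balls of radius $\rho$ centred in $Z_\rho$, and refine this cover $m$ times. Then $Z_r\cap2B$ is covered by $C\theta^{m(5/2-N)}$ balls of radius $\theta^m\rho$. The doubled balls cover $B\cap\{d\le r\}$, which proves (4).

*Step 2. Let $W=\max(d,s)^{-2}$. For every ball $B'$ of radius $R$,*
$$\int W\phi^2\le C\|\nabla\phi\|^2,\qquad\phi\in H^1_0(B').\tag5$$

If $B$ has radius $\rho\le R$, then (4) gives
$$\int_BW^{9/8}=\frac94\int_s^\infty r^{-13/4}\,|B\cap\{d\le r\}|\,dr\le C\rho^{N}\int_0^\infty r^{-13/4}\min\big(1,(r/\rho)^{5/2}\big)\,dr= C'\rho^{N-9/4}.$$
Hence $W\mathbf 1_{B'}$ satisfies this bound on balls of all radii, and Theorem 2.5 applies.

*Step 3. For every ball $B'$ of radius $R$ and every $\Theta$ as in the statement,*
$$\int_{\{s\le d\le R/2\}}\Theta'(v)\phi^2\le C(\operatorname{osc}\Theta)\|\nabla\phi\|^2,\qquad\phi\in H_0^1(B').\tag6$$

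We may suppose $|\Theta|\le\operatorname{osc}\Theta$. Let $s\le d(x)\le R/2$ and $r=d(x)/2$. The ball $B(x,r)$ lies in $B(y,R)$ for some $y\in Z_R$. On this ball, $|\nabla v|\ge d\ge r$ and $r^{-2}\le9W$.

By (1), $\nabla v$ is within $C\varepsilon r$ of an affine map on $B(x,r)$. The image of the ball under that map is convex and stays at distance at least $3r/4$ from the origin. So there is a unit vector $e$ with $\partial_ev\ge r/2$ on $B(x,r)$. Let $\chi$ be a standard cut-off function for this ball, equal to $1$ on $B(x,r/2)$. Then
$$\int\Theta'(v)(\chi\phi)^2\le\frac2r\int(\chi\phi)^2\,\partial_e\Theta(v)=-\frac4r\int\Theta(v)\,\chi\phi\,\partial_e(\chi\phi)\le C\operatorname{osc}\Theta\int_{B(x,r)}\big(|\nabla\phi|^2+W\phi^2\big).$$
Since $d$ is $1$-Lipschitz, the set $\{s\le d\le R/2\}$ can be covered by such balls $B(x,r/2)$ whose doubles have bounded overlap. Summing and using (5), we obtain (6).

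*Step 4. Proof of $(H_{s/2})$.*

Let $s/2\le r<s$ and $y\in Z_r$, and take $y$ as the origin. Choose $I\ge0$ with $r_0=2^Ir\in(R/16,R/8]$, and define $r_i$ and $B_i$ as in Lemma 3.1. Then $d\le R/4$ on $B_0$. Let $e$ be a unit vector with $|D^2u(y)e|\ge3$, and put $\psi=\partial_ev$.

After moving a constant from $\beta_n$ to $k_n$, we have $|\beta_n|\le\varepsilon$ on $v(\overline B(y,4R))$. Truncate $\beta_n$ at $\pm\varepsilon$ and mollify it. The graph has countably many jumps, and each level set of $v$ is negligible in $\{\nabla v\neq0\}$. We can therefore find a smooth nondecreasing $\Theta$ with
$$|\Theta|\le\varepsilon,\qquad\|p-\Theta(v)\|_{L^2(B_0\cap\{d\ge2s\})}\le\varepsilon s^{N/2}.$$
Put $\zeta=\min\big(1,(d/s-1)^+\big)$. Differentiating the equation gives $-\Delta\psi=V\psi+F$ in $B_0$, where
$$V=\zeta\,\Theta'(v)\ge0,\qquad F=\partial_e\big(p-\zeta\Theta(v)+k_n-k_n(y)\big)+\Theta(v)\,\partial_e\zeta.$$

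We check the assumptions of Lemma 3.1 with $C\varepsilon$ in place of $\delta$. Assumption 1 follows from (6), applied to an extension of $\phi\in H^1(B_i)$ to $H^1_0(2B_i)$.

Next, $\nabla\zeta$ vanishes outside $\{d\le2s\}$ and $|\nabla\zeta|^2\le4W$. By (5), for $\phi\in H_0^1(B_i)$,
$$|\langle F,\phi\rangle|\le C\Big(\varepsilon s^{N/2}+\varepsilon\,|B_i\cap\{d\le2s\}|^{1/2}+\omega_{k_n}(r_i)\,r_i^{N/2}\Big)\|\nabla\phi\|.$$
Since $r_i\ge s/2$, (4) gives $F_i\le C\varepsilon(s/r_i)^{5/4}+C\omega_{k_n}(r_i)$, so $\sum F_i\le C\varepsilon$. Finally, Theorem 2.6 gives
$$E_i\le C\varepsilon,\qquad|b_0|\ge3-C\varepsilon,\qquad|(\psi)_{B_I}|\le|\psi(y)|+C\varepsilon r\le2r.$$

For small $\varepsilon$, Lemma 3.1 yields $|A(y,r)e|=|b_I|\ge1$. This holds for all unit vectors $e$ in a subspace of dimension three, so $\sigma_3(A(y,r))\ge1$. The induction is complete.

*Step 5. Conclusion.*

Let $s\to0$. By (4), $\{d=0\}$ is negligible, so (6) holds with the integral taken over $\{d\le R/2\}$. A fixed partition of unity gives (3) for this part of $\Omega$.

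On the remaining part, $|\nabla u|\ge R/4$ for large $n$. Fix a nonnegative $\chi\in C^1(\overline\Omega)$, equal to $1$ where $|\nabla u|\ge R/4$ and to $0$ where $|\nabla u|\le R/8$. For large $n$ we have $\chi\nabla u\cdot\nabla v\ge\chi R^2/128$, and so
$$\frac{R^2}{128}\int_\Omega\chi\,\Theta'(v)\phi^2\le-\int_\Omega\Theta(v)\operatorname{div}(\phi^2\chi\nabla u)\le C(u,R)\,(\operatorname{osc}\Theta)\|\nabla\phi\|^2.\qquad\blacksquare$$

The truncation method of Maz'ya (2011) turns (3) into an inequality suited to the comparison of two solutions.

**COROLLARY 3.3** *Under the same assumptions, for all large $n$, all $t\in\mathbf R$ and all $\phi\in H^1_0(\Omega)$,*
$$\int_{\{|v_n-t|\le|\phi|\}}|\phi|\le48K\|\nabla\phi\|^2.\tag7$$

**Proof.** For $m\in\mathbf Z$, put $\phi_m=\min\big((|\phi|-2^{m-1})^+,2^{m-1}\big)$. On the set $\{2^m\le|\phi|<2^{m+1}\}$ we have $|\phi|\le2^{3-m}\phi_m^2$. Apply (3) to $\phi_m$, choosing $\Theta$ so that $\Theta'\ge1$ on $[t-2^{m+1},t+2^{m+1}]$ and $\operatorname{osc}\Theta\le3\cdot2^{m+1}$. The left side of (7) is then at most
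$$\sum_m2^{3-m}\int_{\{|v_n-t|\le2^{m+1}\}}\phi_m^2\le48K\sum_m\|\nabla\phi_m\|^2=48K\|\nabla\phi\|^2.\qquad\blacksquare$$

## 4. Rigid critical points

Local uniqueness for approximate problems is classically derived from an implicit function theorem, which requires control of derivatives; see Brezzi, Rappaz and Raviart (1980). A jump of the nonlinearity can be differentiated when the gradient does not vanish on the level where it occurs; see Wachsmuth and Wachsmuth (2025). Formula (10) below rests on that idea. In our setting the jumps of $\beta_n$ may be dense and may lie exactly at the critical values of the solution. Corollary 3.3 handles those levels.

**THEOREM 4.1** *Let $u$ be a critical point of $f$. Assume that:*

1. *$u$ is nondegenerate.*
2. *$\nabla u\ne0$ on $\partial\Omega$.*
3. *Condition (R) holds.*

*Then $u$ is rigid.*

**Proof.** Suppose not. By Proposition 2.4, there is an admissible approximation for which, along a subsequence, $f_n$ has two distinct critical points $v_n$ and $\tilde v_n$, both converging to $u$. Their difference $w_n=\tilde v_n-v_n$ satisfies
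$$-\Delta w_n=\tilde p_n-p_n,\qquad p_n\in\beta_n(v_n),\quad\tilde p_n\in\beta_n(\tilde v_n).$$

Let $\delta>0$, and divide $\mathbf R^N$ into cubes of side $\rho$. Let $\nu_n$ be the positive measure $j_n''$. If $\rho$ is small and $n$ is large, then on each cube $T$ the functions $v_n$ and $\tilde v_n$ take their values in a closed interval $J$ with $\nu_n(J)\le\delta$. On $T\cap\Omega$,
$$|\tilde p_n-p_n|\le\nu_n\big(\{t\in J:|v_n-t|\le|w_n|\}\big).$$
Let $\chi$ be a cut-off function equal to $1$ on $T$ and supported in the doubled cube. Fubini's theorem and (7) give
$$\int_{T\cap\Omega}(\tilde p_n-p_n)w_n\le\int_J\Big(\int_{\{|v_n-t|\le|\chi w_n|\}}|\chi w_n|\Big)d\nu_n(t)\le48K\delta\,\|\nabla(\chi w_n)\|^2.$$
Summing over the cubes, we obtain
$$\|\nabla w_n\|^2\le C(N)K\delta\big(\|\nabla w_n\|^2+\rho^{-2}\|w_n\|^2\big).\tag8$$
Fixing $\delta$ small, we deduce $\|\nabla w_n\|\le C\|w_n\|$. Along a further subsequence,
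$$w_n/\|w_n\|\rightharpoonup w\ \text{ in }H^1_0(\Omega),\qquad\|w\|=1.\tag9$$

We now identify the equation for $w$. Let $Z=\{\nabla u=0\}$ and $\varphi\in C_c^\infty(\Omega\setminus Z)$. For $0\le\theta\le1$, put $z_\theta=v_n+\theta w_n$ and $Y_\theta=\nabla z_\theta/|\nabla z_\theta|^2$. For large $n$, the gradient of $z_\theta$ is bounded away from zero on $\operatorname{supp}\varphi$, and
$$\int_\Omega(\tilde p_n-p_n)\varphi=-\int_0^1\!\!\int_\Omega\beta_n(z_\theta)\operatorname{div}(w_n\varphi Y_\theta)\,dx\,d\theta.\tag{10}$$
For a smooth function in place of $\beta_n$, this is the chain rule followed by an integration by parts. The general case follows by mollification, because the level sets of $z_\theta$ are negligible in $\operatorname{supp}\varphi$.

By Lemma 2.3, $\beta_n(z_\theta)\to\beta(u)$ in $L^\infty$, and $Y_\theta\to Y=\nabla u/|\nabla u|^2$ in every $W^{1,q}$ near $\operatorname{supp}\varphi$. Both limits are uniform in $\theta$. Dividing (10) by $\|w_n\|$, we get in the limit
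$$\int_\Omega\nabla w\cdot\nabla\varphi=-\int_\Omega\beta(u)\operatorname{div}(w\varphi Y)=\int_\Omega\beta'(u)w\varphi.$$
By (R), the compact set $Z$ lies in finitely many $C^1$ submanifolds of codimension three. It has zero capacity, so $C_c^\infty(\Omega\setminus Z)$ is dense in $H^1_0(\Omega)$. Hence $Lw=0$. Since $u$ is nondegenerate, this contradicts (9). ■

**COROLLARY 4.2** *Under the assumptions of Theorem 4.1, suppose that $j_n\in C^2$, and let $v_n$ be the critical point of $f_n$ near $u$. Then*
$$\sup_{\|\nabla\phi\|\le1}\Big|\int_\Omega\big(j_n''(v_n)-j''(u)\big)\phi^2\Big|\to0,$$
*where $\phi$ ranges over $H^1_0(\Omega)$. In particular, for large $n$, $v_n$ is nondegenerate and has the same Morse index as $u$.*

**Proof.** Put $q_n(\phi)=\int\beta_n'(v_n)\phi^2$. Localizing (3) as in the proof of (8), we find that, for each $\delta>0$ and all large $n$,
$$0\le q_n(\phi)\le\delta\|\nabla\phi\|^2+C_\delta\|\phi\|^2.$$
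For $\phi\in C^\infty_c(\Omega\setminus Z)$, the integration by parts used in (10) gives $q_n(\phi)\to\int\beta'(u)\phi^2$. By density, this holds for all $\phi\in H_0^1(\Omega)$. If $\phi_n\rightharpoonup\phi$, the displayed bound gives $q_n(\phi_n-\phi)\to0$, so $q_n(\phi_n)-\int\beta'(u)\phi_n^2\to0$. The claim follows by weak compactness. ■

## 5. Splitting of critical points

We now show that (R) is necessary. The construction exploits the failure of Hardy's inequality in two variables. We first obtain one critical point by the saddle point reduction, see Amann (1979), and record an inequality that it satisfies. We then exhibit a critical point that violates this inequality.

In this section we may suppose that $j''$ is bounded, so that $f$ is $C^2$ on $H^1_0(\Omega)$. Indeed, by Lemma 2.3, only the values of $j$ near the range of $u$ matter.

**LEMMA 5.1** *Let $u$ be nondegenerate. Consider an admissible approximation with $j_n=j+\Gamma_n$, where $\Gamma_n\in C^1(\mathbf R)$ is convex and $\sup|\Gamma_n'|\to0$. For large $n$, there are critical points $v_n^*$ of $f_n$, converging to $u$, with the following property. For each $\phi\in H^1_0(\Omega)$ with $\|\nabla\phi\|\le c_0$, there is $w\in H^1_0(\Omega)$ such that $\|w-\phi\|_\infty\le C\|\nabla\phi\|$ and*
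$$\int_\Omega\big[\Gamma_n(v_n^*+w)-\Gamma_n(v_n^*)-\Gamma_n'(v_n^*)w\big]\le C\|\nabla\phi\|^2.\tag{11}$$
*The constants $c_0,C>0$ do not depend on $n$.*

**Proof.** Let $H^1_0=X_-\oplus X_+$ be the splitting given by the sign of the eigenvalues of $L$. The space $X_-$ is finite-dimensional and consists of bounded functions. We use the equivalent norm defined by $|w|_L^2=\langle Lw_+,w_+\rangle-\langle Lw_-,w_-\rangle$. Choose $\rho>0$ so that $\|f''-f''(u)\|\le1/10$, for this norm, on
$$\mathcal B=\{u+\xi+y:\ \xi\in X_-,\ y\in X_+,\ |\xi|_L\le\rho,\ |y|_L\le\rho\}.$$
Whenever $v$ and $v+w$ belong to $\mathcal B$,
$$\Big|f(v+w)-f(v)-f'(v)w-\tfrac12\big(|w_+|_L^2-|w_-|_L^2\big)\Big|\le\tfrac1{20}|w|_L^2.\tag{12}$$

The difference $f_n-f$ is concave and $C^1$, and it tends to zero uniformly on $\mathcal B$. Thus $f_n(u+\xi+y)$ is strictly concave in $\xi$. By (12) with $v=u$, for large $n$ its maximum $M_n(y)$ over $|\xi|_L\le\rho$ is attained at a unique interior point.

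The function $M_n$ is weakly lower semicontinuous, and
$$M_n(y)\ge f(u)+\tfrac9{20}|y|_L^2-o(1),\qquad M_n(0)\le f(u)+o(1).$$
So it has a minimizer $y_n\to0$ in the ball $|y|_L\le\rho$. By (12), the corresponding maximizer $\xi_n$ also tends to $0$. As the maximizer is unique, Danskin's rule for differentiating a maximum shows that $v_n^*=u+\xi_n+y_n$ is critical.

If $\phi$ is small, then $M_n(y_n+\phi_+)\ge M_n(y_n)$. Hence there is $w$ with $w_+=\phi_+$, $v^*_n+w\in\mathcal B$ and $f_n(v_n^*+w)\ge f_n(v_n^*)$. Let $D\ge0$ be the left side of (11). Since $f_n'(v_n^*)=0$, (12) gives
$$D\le f(v_n^*+w)-f(v_n^*)-f'(v_n^*)w\le\tfrac{11}{20}|\phi_+|_L^2-\tfrac9{20}|w_-|_L^2.$$
This bounds both $D$ and $w-\phi=w_--\phi_-\in X_-$. ■

**THEOREM 5.2** *Let $u$ be a nondegenerate critical point of $f$. Suppose that $\nabla u(x_0)=0$ and $\operatorname{rank}D^2u(x_0)\le2$ at some $x_0\in\Omega$. Then there is an admissible approximation, with $j_n\in C^1$, such that for large $n$ the function $f_n$ has two distinct critical points, both converging to $u$. If $u$ has a global maximum or minimum at $x_0$, one can take $k_n=k$.*

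**Proof.** Put $t=u(x_0)$. In suitable orthonormal coordinates $x=(x',x'')\in\mathbf R^2\times\mathbf R^{N-2}$ centred at $x_0$,
$$u(x)=t+Q(x')+O(|x|^{2+\alpha}),$$
where $Q$ is a quadratic form. Let $\kappa=\alpha/8$. For small $\rho$, put
$$T_\rho=\{|x'|\le\rho^{1+\kappa},\ |x''|\le\rho\},\qquad\phi_\rho(x)=\chi_1(x''/\rho)\,\min\Big(1,\frac{\log^+(\rho/|x'|)}{\kappa|\log\rho|}\Big).$$
Here $\chi_1$ is a cut-off function equal to $1$ on the unit ball, and $x''$ is absent if $N=2$. Direct computation gives
$$\phi_\rho=1\ \text{ on }T_\rho,\qquad\|\nabla\phi_\rho\|^2\le C\rho^{N-2}|\log\rho|^{-1}.$$
We shall apply Lemma 5.1 to $\phi=a\phi_\rho$, with $0<a\le1$. For small $\rho$, the resulting function $w$ and the left side $D$ of (11) satisfy
$$\frac a2\le w\le\frac{3a}2\ \text{ on }T_\rho,\qquad D\le Ca^2\rho^{N-2}|\log\rho|^{-1}.\tag{13}$$
Recall that the integrand defining $D$ is nonnegative.

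*Case 1: $Q$ is indefinite.* Let $\rho=1/n$, $\eta=\rho^{2+4\kappa}$ and $\varepsilon=|\log\rho|^{-3/2}$. Define
$$\Gamma_n'(r)=\varepsilon\max\Big(-1,\min\Big(1,\frac{r-t}{2\eta}\Big)\Big),\qquad\Gamma_n(t)=0,\qquad k_n=k-\Gamma_n'(u).$$
The modulus of continuity of $k_n-k$ is at most $C\varepsilon\min(1,s/\eta)$. Hence $\|k_n-k\|_D\le C\varepsilon|\log\eta|\to0$. The approximation is admissible, and $u$ itself is critical for $f_n$.

After a rotation, $|Q(x')|\le C|x_1||x'|$. If $c$ is small and $n$ is large, then $|u-t|\le\eta$ on the set
$$S=\big\{\sqrt\eta\le x_2\le\tfrac12\rho^{1+\kappa},\ |x_1|\le c\eta/x_2,\ |x''|\le\rho\big\}\subset T_\rho,$$
and $|S|\ge c'\eta\rho^{N-2}|\log\rho|$.

Suppose that $v_n^*=u$, and take $a=\eta/2$. On $S$, the integrand of (11) equals $\varepsilon w^2/(4\eta)$. Therefore
$$D\ge c''a^2\rho^{N-2}|\log\rho|^{-1/2},$$
which contradicts (13) for large $n$. So $v_n^*\ne u$.

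*Case 2: $Q$ is semidefinite.* Changing signs if necessary, we suppose $Q\le0$. Let $\gamma$ be the continuous nondecreasing function equal to $0$ for $r\le0$, to $(1+|\log r|)^{-1/2}$ for $0<r\le1$, and to $1$ for $r\ge1$. We take
$$\Gamma_n'(r)=\varepsilon_n\gamma(r-t),\qquad\Gamma_n(t)=0,$$
with $0<\varepsilon_n\le1/n$. We claim that $\varepsilon_n$ and admissible loads $k_n$ can be chosen so that $f_n$ has a critical point $v_n$, with $v_n\to u$, satisfying
$$0\le t-v_n(x)\le C\big(|x'|^2+|x|^{2+\alpha/2}\big)\tag{14}$$
in a neighbourhood of $x_0$ that may depend on $n$.

If $t=\max u$, we take $\varepsilon_n=1/n$, $k_n=k$ and $v_n=u$.

Otherwise, put $\tilde u=u-\frac1n\chi_0|x|^{2+\alpha/2}$, where $\chi_0\in C_c^\infty(\Omega)$ is fixed and equal to $1$ near $x_0$. There is $r=r(n)$ such that $\overline B(0,2r)\subset\Omega$ and $\tilde u<t$ for $0<|x|\le2r$. Let $\chi$ be smooth, equal to $0$ on $B(0,r)$ and to $1$ outside $B(0,2r)$. Schauder's theorem gives $z\in H^1_0(\Omega)$ with
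$$-\Delta z=\varepsilon_n\gamma(\tilde u+\chi z-t),\qquad\|z\|_{C^{1,\alpha}}\le C\varepsilon_n.$$
Put $v_n=\tilde u+\chi z$. If $\varepsilon_n$ is small, then $v_n\le t$ on $B(0,2r)$, so $-\chi\Delta z=\Gamma_n'(v_n)$ throughout $\Omega$. Thus $v_n$ is critical for the load
$$k_n=k-\Delta(\tilde u-u)+\beta(u)-\beta(v_n)-2\nabla\chi\cdot\nabla z-z\Delta\chi.$$
If $\varepsilon_n$ decreases fast enough, then $v_n\to u$ in $C^1$ and $k_n\to k$ in $C^{0,\alpha/2}$. Since $v_n=\tilde u$ near $x_0$, the claim is proved.

Now fix a large $n$ and suppose that $v_n^*=v_n$. By (14), for small $\rho$ we have $0\le t-v_n\le C_1\rho^{2+2\kappa}$ on $T_\rho$. Take $a=4C_1\rho^{2+2\kappa}$. On $T_\rho$, we then have $\Gamma_n(v_n)=\Gamma_n'(v_n)=0$ and $v_n+w\ge t+a/4$. Since $|T_\rho|\ge ca\rho^{N-2}$,
$$D\ge|T_\rho|\,\varepsilon_n\frac a8\,\gamma\Big(\frac a8\Big)\ge c'\varepsilon_na^2\rho^{N-2}|\log\rho|^{-1/2}.$$
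This contradicts (13) as $\rho\to0$. So $v_n^*\ne v_n$. ■

Theorems 4.1 and 5.2 give the announced criterion.

**THEOREM 5.3** *Let $N\ge2$, and let $u$ be a nondegenerate critical point of $f$ with $\nabla u\ne0$ on $\partial\Omega$. Then $u$ is rigid if and only if (R) holds.*

**REMARK 5.4** *When $N=2$, every nondegenerate solution can be split by perturbing $j$ alone, without any assumption on $\nabla u$ at the boundary. Indeed, $u$ has a global extremum inside $\Omega$. At points which are not global extrema, our construction also perturbs the load, and we do not know whether this can be avoided.*

## 6. Application to the number of solutions

Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$.

**COROLLARY 6.1** *Consider an admissible approximation, and assume that:*

1. *There are $\lambda<\lambda_1$ and $C$ such that $|p|\le\lambda|r|+C$ for all $n$, all $r$ and all $p\in\beta_n(r)$.*
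2. *Every solution of (P) satisfies the three assumptions of Theorem 4.1.*

*Then, for large $n$, the functions $f_n$ and $f$ have the same finite number of critical points.*

**Proof.** By assumption 1, the critical points of $f$ and of all the $f_n$ lie in a bounded subset of $L^2(\Omega)$. Those of $f$ form a compact set of isolated points, hence a finite set. By Lemma 2.3, those of $f_n$ lie near this set for large $n$. We conclude by Theorem 4.1. ■

We now turn to the problem
$$-\Delta v\in\beta(v)\ \text{ in }\Omega,\qquad v\in H^2(\Omega)\cap H^1_0(\Omega),\tag{15}$$
where $\beta$ is any maximal monotone graph of $\mathbf R$ with values in $[1,\Lambda]$. We say that $\Lambda\ge1$ is a *uniqueness constant* for $\Omega$ if (15) has exactly one solution for every such graph.

**COROLLARY 6.2** *If $N\ge3$ and $\Omega$ is convex with positive principal curvatures, then $\Omega$ has a uniqueness constant $\Lambda>1$. No smooth bounded planar domain has one.*

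**Proof.** Take $j(r)=r$ and $k=0$. The only critical point is the solution $u$ of $-\Delta u=1$, and it is nondegenerate. If $N=2$, the proof of Theorem 5.2 gives two solutions for the nonlinearity $1+\frac1n\gamma(\cdot-\max u)$ when $n$ is large.

Let $N\ge3$. Hopf's lemma gives $\nabla u\ne0$ on $\partial\Omega$. The function $\sqrt u$ is concave, Kennington (1985), and its Hessian has constant rank, Korevaar and Lewis (1987). The curvature assumption makes this rank equal to $N$ near the boundary. Hence $D^2u$ is invertible wherever $\nabla u=0$, and (R) holds.

Any sequence of graphs with values in $[1,1+1/n]$ defines an admissible approximation, with $j_n(0)=0$ and $k_n=0$. By Corollary 6.1, the corresponding problems have exactly one solution for large $n$. So $1+1/n$ is a uniqueness constant for some $n$. ■

For the ball, the best constant can be computed, and it exceeds $1$ exactly when $N\ge3$. The examples below use a step nonlinearity, a classical source of multiple solutions; see Alexander and Fleishman (1982). The theorem shows that no other monotone graph loses uniqueness for a smaller value of $\Lambda$.

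**THEOREM 6.3** *A number $\Lambda\ge1$ is a uniqueness constant for the unit ball of $\mathbf R^N$, $N\ge2$, if and only if $\Lambda\le N/2$.*

**Proof.** Suppose that $\Lambda\le N/2$. Let $\beta^-$ and $\beta^+$ be the left and right continuous selections of $\beta$. Iterating $v\mapsto(-\Delta)^{-1}\beta^-(v)$ from $0$ gives an increasing sequence. Iterating $v\mapsto(-\Delta)^{-1}\beta^+(v)$ from $(-\Delta)^{-1}\Lambda$ gives a decreasing one. Their limits are radial solutions $v_1\le v_2$, and every solution lies between them.

Suppose that $v_1\ne v_2$. The functions $p_i=-\Delta v_i$ satisfy $p_1\le p_2$ and are not equal almost everywhere, so $v_2'(1)<v_1'(1)$. Moreover,
$$-Nv_i'(r)/r=(p_i)_{B(0,r)}\in[1,N/2].$$
For $0\le t<v_1(0)$, define $r_i(t)$ by $v_i(r_i(t))=t$, so that $r_1\le r_2$. Put
$$P_i(t)=-\frac{Nv_i'(r_i)}{r_i},\qquad S_i(t)=\frac{r_i^2}2+r_iv_i'(r_i)=r_i^2\Big(\frac12-\frac{P_i}N\Big)\ge0.$$
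The functions $S_i$ are locally Lipschitz. For almost every $t$, the radial equation gives $S_i'=N(\beta(t)-1)/P_i-(N-2)$. Hence
$$(S_2-S_1)'=N\big(\beta(t)-1\big)\Big(\frac1{P_2}-\frac1{P_1}\Big).\tag{16}$$

Wherever $S_2<S_1$, the inequality $r_1\le r_2$ forces $P_2>P_1$, and the right side of (16) is nonpositive. At $t=0$ we have $S_2-S_1=v_2'(1)-v_1'(1)<0$. Consequently,
$$S_2(t)-S_1(t)\le v_2'(1)-v_1'(1)<0\qquad\text{for all }0\le t<v_1(0).$$
But $S_1\to0$ as $t\to v_1(0)$, while $S_2\ge0$. This contradiction proves uniqueness.

Conversely, let $\Lambda>N/2$. For $0<\rho<1$, put $v_\rho=(-\Delta)^{-1}\big(1+(\Lambda-1)\mathbf 1_{B(0,\rho)}\big)$. This function solves (15) for the graph that jumps from $1$ to $\Lambda$ at the level
$$t(\rho)=v_\rho(\rho)=\frac{1-\rho^2}{2N}+\frac{\Lambda-1}N\,\rho^N\int_\rho^1s^{1-N}\,ds.$$
We have $t(0^+)=1/(2N)$ and $t(1^-)=0$. As $\rho\to0$, the quotient $(t(\rho)-t(0^+))/\rho^2$ tends to $+\infty$ if $N=2$, and to
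$$\frac{\Lambda-1}{N(N-2)}-\frac1{2N}>0$$
if $N\ge3$. So the continuous function $t$ is not injective on $(0,1)$. Two radii with the same level give two distinct solutions for the same graph. ■

## References

- ALEXANDER, R.K. and FLEISHMAN, B.A. (1982) Perturbation and bifurcation in a free boundary problem. *J. Differential Equations*, **45**, 34–52.
- AMANN, H. (1979) Saddle points and multiple solutions of differential equations. *Math. Z.*, **169**, 127–166.
- ANDERSSON, J., SHAHGHOLIAN, H. and WEISS, G.S. (2012) On the singularities of a free boundary through Fourier expansion. *Invent. Math.*, **187**, 535–587.
- ANDERSSON, J. and WEISS, G.S. (2006) Cross-shaped and degenerate singularities in an unstable elliptic free boundary problem. *J. Differential Equations*, **228**, 633–640.
- BREZZI, F., RAPPAZ, J. and RAVIART, P.A. (1980) Finite dimensional approximation of nonlinear problems. Part I: Branches of nonsingular solutions. *Numer. Math.*, **36**, 1–25.
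- CHIARENZA, F. and FRASCA, M. (1990) A remark on a paper by C. Fefferman. *Proc. Amer. Math. Soc.*, **108**, 407–409.
- FEFFERMAN, C. (1983) The uncertainty principle. *Bull. Amer. Math. Soc.*, **9**, 129–206.
- GIAQUINTA, M. and MARTINAZZI, L. (2012) *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*. 2nd ed., Edizioni della Normale, Pisa.
- KENNINGTON, A.U. (1985) Power concavity and boundary value problems. *Indiana Univ. Math. J.*, **34**, 687–704.
- KOREVAAR, N.J. and LEWIS, J.L. (1987) Convex solutions of certain elliptic equations have constant rank Hessians. *Arch. Rational Mech. Anal.*, **97**, 19–32.
- MAZ'YA, V. (2011) *Sobolev Spaces with Applications to Elliptic Partial Differential Equations*. 2nd ed., Springer, Heidelberg.
- MONNEAU, R. and WEISS, G.S. (2007) An unstable elliptic free boundary problem arising in solid combustion. *Duke Math. J.*, **136**, 321–341.
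- ROCKAFELLAR, R.T. (1970) *Convex Analysis*. Princeton University Press, Princeton.
- TOLAND, J.F. (1978) Duality in nonconvex optimization. *J. Math. Anal. Appl.*, **66**, 399–415.
- WACHSMUTH, D. and WACHSMUTH, G. (2025) Continuous differentiability of the signum function and Newton's method for bang-bang control. arXiv:2509.24829.
- YASSINE, A., ALAA, N. and ELHILALI ALAOUI, A. (2001) Convergence of Toland's critical points for sequences of D.C. functions and application to the resolution of semilinear elliptic problems. *Control and Cybernetics*, **30**, 4, 405–417.
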